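# How subadditive can a robust risk measure be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cont, Deguest and Scandolo showed that spectral risk measures, which are subadditive, have non-robust historical estimators. We quantify this conflict when the copula $K$ of two losses is fixed and their marginals are free. Consider the monetary risk measures that depend only on Value at Risk at levels in an interval $(\alpha,\beta)$, where $0<\alpha<\beta<1$. For every $K$ we construct one pair of bounded losses whose VaR is superadditive by the same amount $\Lambda\ge0$ at all these levels. If $K(\beta,\beta)<\beta$, the smallest worst-case violation of subadditivity in this class, per unit of loss range, lies between $\Lambda$ and $15\Lambda$. The upper bound is met by a robust weighted average of VaRs. For the Gaussian copula with correlation $r\to1$, we find the exact first-order constant and an asymptotically optimal weight. Its violation is of order $1-r$, against $\sqrt{1-r}$ for the uniform weight. We also prove, for symmetric, monotone and cash-invariant estimators that are historical or consistent, that robustness is compatible with subadditivity under a family of copulas exactly when some $\alpha\in(0,1)$ satisfies $K(\alpha,\alpha)=\alpha$ for the whole family.

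Keywords: qualitative robustness, subadditivity, copula, Value at Risk, capacity.

## 1 Introduction

A risk figure used to set capital is expected to recognize diversification, and to be stable when a few data points change. The first requirement is the subadditivity axiom of Artzner et al. [1]. Cont, Deguest and Scandolo [4] formalized the second through Hampel's qualitative robustness [12], and found that the two are in conflict: the historical estimator of a spectral risk measure is not robust [4, Proposition 4 and Corollary 2]. As a remedy they proposed to average Value at Risk (VaR) over an interval of levels, giving up subadditivity.

The conflict is now known for all distribution-based coherent risk measures; see [15] and, for contamination, Shapiro and Li [19]. Krätschmer, Schied and Zähle [15, 16] recover robustness for convex risk measures by restricting the perturbations. One may instead keep robustness and ask for less subadditivity. VaR is additive for comonotone losses, a fact central to [14], and subadditive far in the tail for suitable regularly varying losses [5]. Wang and Zitikis [20] showed that it is subadditive for losses that share a tail event. Embrechts, Liu and Wang [6] proved a subadditivity inequality for averages of VaR in which the levels are shifted. These results concern particular risk measures. They do not say how much subadditivity the *best* robust risk measure can keep.

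We address this question for a fixed copula and arbitrary marginals. We measure the failure of subadditivity by its largest value per unit of loss range, which we call the *defect*. Our main result, Theorem 2, concerns all monetary risk measures that depend only on VaR at levels in $(\alpha,\beta)$. It determines their least defect within a factor 15 for every copula with $K(\beta,\beta)<\beta$. For every copula, it also bounds the least defect by the value of a convex quadratic program. Theorem 3 gives the exact asymptotic constant for strongly correlated Gaussian copulas, where the remedy of [4] turns out to be suboptimal by an unbounded factor. Theorem 1 gives the qualitative counterpart, with no restriction on the levels used. Subadditivity under a *single* copula without a common tail event already rules out robustness, for any symmetric, monotone and cash-invariant estimator that is historical or consistent.

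Two further lines of work are close to ours. He, Liu and Wang [13] use repeated averaging to derive risk aversion from diversification on antimonotone pairs or, under stronger continuity, independent pairs. We borrow this device in Section 3. Chen, Embrechts and Wang [2] exhibit infinite-mean losses whose VaR is superadditive at all levels, and Chen, Lin and Wang [3] note that such losses make all distortion risk measures superadditive. For bounded losses, superadditivity at all levels forces comonotonicity (see [17]). Our extremal pair is a bounded analogue on an interval of levels, and it is extremal up to a constant.

Section 2 defines the defect and a family of robust risk measures. Section 3 treats the qualitative conflict, and Section 4 proves the main theorem. Section 5 works out examples, and Section 6 discusses the scope of the results.

## 2 Risk measures and dependence

### 2.1 Notations

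Random variables live on an atomless probability space and represent *losses*, so they are the negatives of the payoffs in [4]. For $u\in(0,1)$ let
$$\mathrm{VaR}_u(X)=\inf\{x:\mathbb P(X>x)\le u\}.$$
This is nonincreasing and right-continuous in $u$, and $\mathrm{VaR}_u(X)>x$ if and only if $\mathbb P(X>x)>u$.

A *risk measure* is a map $\rho$ on bounded random variables that depends only on their law, is nondecreasing, and satisfies $\rho(0)=0$ and $\rho(X+c)=\rho(X)+c$. We assume neither convexity nor homogeneity.

Let $\mathcal Q$ be the set of nonincreasing right-continuous functions $f:(0,1)\to[0,1]$. If $U$ is uniform on $(0,1)$, then $\mathrm{VaR}_u(f(U))=f(u)$ and
$$f(U)=f(1-)+\int 1_{U<p}\,\nu_f(dp),\tag{1}$$
where $\nu_f=-df$ is a measure on $(0,1)$ of mass at most 1.

A *copula* $K$ is the joint distribution function of two uniform variables $(U,V)$. A *$K$-pair* is a pair $(f(U),g(V))$ with $f,g$ bounded, nonincreasing and right-continuous. Small values of $U$ and $V$ thus correspond to large losses. Set
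$$\gamma_K(u)=u-K(u,u),\qquad\text{so that}\qquad \mathbb P(\min(U,V)<u)=u+\gamma_K(u).$$
The function $\gamma_K$ is 1-Lipschitz, and $0\le\gamma_K(u)\le u$. It vanishes at $u$ exactly when $\{U<u\}=\{V<u\}$ a.s., which is the common tail event of [20]. It is positive on $(0,1)$ for every copula with a positive density.

Finally, the *averaging map* $T:\mathcal Q\to\mathcal Q$ is
$$Tf(u)=\mathrm{VaR}_u\Big(\frac{f(U)+f(V)}2\Big).$$

### 2.2 The subadditivity defect

**Definition 1** (Defect)**.** The *defect* of $\rho$ under $K$ is
$$\mathrm{def}_K(\rho)=\sup\frac{\rho(X+Y)-\rho(X)-\rho(Y)}{\ell},$$
where the supremum is over $\ell>0$ and $K$-pairs $(X,Y)$ with $0\le X,Y\le\ell$.

Taking $X=Y=0$ shows that the defect is nonnegative. It is at most 1, since $\rho(X+Y)\le\rho(X)+\ell$. By cash invariance, it vanishes exactly when $\rho$ is subadditive on all $K$-pairs. We then call $\rho$ *$K$-subadditive*.

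**Definition 2** (Least defect)**.** For $0<\alpha<\beta<1$, let $\mathcal R(\alpha,\beta)$ be the set of risk measures that depend on $X$ only through $(\mathrm{VaR}_u(X))_{\alpha<u<\beta}$. Set
$$\Delta_K(\alpha,\beta)=\inf_{\rho\in\mathcal R(\alpha,\beta)}\mathrm{def}_K(\rho).$$

The dependence on these VaRs may be nonlinear. We will see after Lemma 2 that every risk measure $\int\mathrm{VaR}_u\,m(du)$ with a robust historical estimator belongs to some $\mathcal R(\alpha,\beta)$.

### 2.3 Averages of VaR with increasing weights

Let $\mu$ be a finite measure on $[\alpha,\beta]$ with $Z_\mu=\int(\beta-s)\,\mu(ds)>0$. Define $\rho^\mu\in\mathcal R(\alpha,\beta)$ by
$$\rho^\mu(X)=\frac1{Z_\mu}\int_\alpha^\beta\mathrm{VaR}_u(X)\,\mu([\alpha,u])\,du.\tag{2}$$
The point mass $\mu=\delta_\alpha$ gives the uniform average $\mathrm{WVaR}_{\alpha,\beta}$ of [4].

We use the classical formula (see [9, Chapter 4])
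$$I_s(X):=\int_0^s\mathrm{VaR}_u(X)\,du=\max\{\mathbb E[X\xi]:\ 0\le\xi\le1,\ \mathbb E\xi=s\}.$$
For $f,g\in\mathcal Q$, with $X=f(U)$ and $Y=g(V)$, put
$$D_{f,g}(s)=I_s(X)+I_s(Y)-I_s(X+Y).$$

**Lemma 1.** *Let $t\in[f(s),f(s-)]$ and $t'\in[g(s),g(s-)]$. With minima taken over $0\le\xi\le1$ such that $\mathbb E\xi=s$,*
$$D_{f,g}(s)=\min_\xi\mathbb E\big[X(1_{U<s}-\xi)+Y(1_{V<s}-\xi)\big],\tag{3}$$
$$D_{f,g}(s)=\min_\xi\mathbb E\big[|X-t|\,|1_{U<s}-\xi|+|Y-t'|\,|1_{V<s}-\xi|\big].\tag{4}$$
*In particular, $D_{f,g}(s)$ is nonnegative and concave in $(f,g)$. Moreover,*
$$\mathrm{def}_K(\rho^\mu)\le\frac1{Z_\mu}\sup_{f,g\in\mathcal Q}\int D_{f,g}\,d\mu.\tag{5}$$

*Proof.* Formula (3) follows from $I_s(X)=\mathbb E[X1_{U<s}]$ and $I_s(Y)=\mathbb E[Y1_{V<s}]$. The variable $1_{U<s}-\xi$ has mean zero, and its product with $X-t$ is nonnegative. The same holds for $Y$, which gives (4).

By Fubini's theorem, $\rho^\mu=Z_\mu^{-1}\int(I_\beta-I_s)\,\mu(ds)$. Hence
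$$\rho^\mu(X+Y)-\rho^\mu(X)-\rho^\mu(Y)=\frac1{Z_\mu}\int\big(D_{f,g}(s)-D_{f,g}(\beta)\big)\,\mu(ds).$$
Since $D_{f,g}(\beta)\ge0$ and $\rho^\mu$ is positively homogeneous, (5) follows. □

The choice $\xi=\frac12(1_{U<s}+1_{V<s})$ in (3) gives
$$D_{f,g}(s)\le\tfrac12\mathbb E\big[(X-Y)(1_{U<s}-1_{V<s})\big]\le\gamma_K(s).\tag{6}$$

**Corollary 1.** $\displaystyle\mathrm{def}_K(\mathrm{WVaR}_{\alpha,\beta})=\min\Big\{1,\frac{\gamma_K(\alpha)}{\beta-\alpha}\Big\}$.

*Proof.* The upper bound follows from (5) and (6). For the lower bound take $X=1_{U<\alpha}$ and $Y=1_{V<\alpha}$. Both have risk zero, while $\mathrm{VaR}_u(X+Y)\ge1$ for $u<\alpha+\gamma_K(\alpha)$. □

The same pair shows that $\mathrm{def}_K(\mathrm{VaR}_\alpha)=1$ whenever $\gamma_K(\alpha)>0$.

## 3 Qualitative robustness and dependence

### 3.1 Robust risk estimators

A *risk estimator* $\widehat\rho$ is a sequence of maps $\widehat\rho_n:\mathbb R^n\to\mathbb R$ that are symmetric, nondecreasing and cash invariant, with $\widehat\rho_n(0)=0$. We call it an *estimator of $\rho$* in either of two cases:

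- it is the historical estimator, which applies $\rho$ to the empirical law;
- it converges in probability to $\rho(G)$ on i.i.d. samples from every two-point law $G$.

Write $\mathcal L_n(G)$ for the law of $\widehat\rho_n$ on an i.i.d. sample from $G$, and $d_P$ for the Prohorov distance.

**Definition 3** ([4, Definition 6])**.** The estimator $\widehat\rho$ is *$\mathcal C$-robust* at $F\in\mathcal C$ if, for each $\varepsilon>0$, there are $\delta>0$ and $n_0$ such that $d_P(\mathcal L_n(F),\mathcal L_n(G))\le\varepsilon$ whenever $n\ge n_0$, $G\in\mathcal C$ and $d_P(F,G)\le\delta$.

We say simply *robust at $F$* when $\mathcal C$ consists of $F$ and the laws with finite support. This is weaker than robustness on the moment classes used in [4].

Formula (2) defines $\rho^\mu$ on the set $\mathcal D$ of all laws. It is weakly continuous there, because the quantiles of a weakly convergent sequence converge almost everywhere and are uniformly bounded on $[\alpha,\beta]$. By Hampel's theorem [12], the historical estimator of a functional that is weakly continuous on $\mathcal D$ is consistent and $\mathcal D$-robust at every law. This applies to every $\rho^\mu$.

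Let $H_n(M,p)$ be the value of $\widehat\rho_n$ on a sample with $\lfloor np\rfloor$ entries equal to $M\ge0$ and the others equal to 0. It is nondecreasing in $p$.

**Lemma 2.** *If $\widehat\rho$ is robust at some $F$, there are $\eta\in(0,1/8]$, $A>0$ and $n_1$ such that*
$$H_n(M,\eta)\le A,\qquad H_n(M,1-\eta)\ge M-A\qquad(M\ge0,\ n\ge n_1).\tag{7}$$

*Proof.* Take $\delta\le1/2$ and $n_0$ corresponding to $\varepsilon=1/8$, and put $\eta=\delta/4$. Choose $G$ with finite support, contained in some $[-a,a]$, such that $d_P(F,G)\le\delta/2$. For every real $x$, the law $G_x=(1-2\eta)G+2\eta\delta_x$ is within $\delta$ of $F$. Hence $d_P(\mathcal L_n(G),\mathcal L_n(G_x))\le1/4$ for $n\ge n_0$.

Under $G$ we have $|\widehat\rho_n|\le a$. Under $G_x$, therefore, $|\widehat\rho_n|\le a+1$ with probability at least $3/4$. For $n$ beyond some $n_1\ge n_0$ that does not depend on $x$, the sample contains at least $n\eta+1$ copies of $x$ with probability greater than $1/4$. So there is a sample with at least $n\eta+1$ entries equal to $x$, the others in $[-a,a]$, and $|\widehat\rho_n|\le a+1$.

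For $x=M-a$, symmetry, monotonicity and cash invariance give $H_n(M,\eta)-a\le a+1$. For $x=a-M$, they give $a-M+H_n(M,1-\eta)\ge-a-1$. Take $A=2a+1$. □

If $\widehat\rho$ is an estimator of $\rho$ and $0<p<p'\le1$, then
$$\rho(M1_{U<p})\le\liminf_nH_n(M,p'),\qquad\limsup_nH_n(M,p)\le\rho(M1_{U<p'}).\tag{8}$$
For the historical estimator this is monotonicity. For a consistent estimator it follows from monotonicity and the law of large numbers.

Thus, if $\rho$ has an estimator that is robust at some law, (7) and (8) give, with $\kappa=\eta/2$,
$$\rho(M1_{U<\kappa})\le A,\qquad\rho(M1_{U<1-\kappa})\ge M-A\qquad(M\ge0).\tag{9}$$
When $\rho=\int\mathrm{VaR}_u\,m(du)$, letting $M\to\infty$ shows that $m$ is carried by $[\kappa,1-\kappa]$, as announced in Section 2.2.

### 3.2 When the two requirements are compatible

**Theorem 1.** *Let $\mathcal K$ be a nonempty family of copulas. The following are equivalent:*

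1. *some risk measure is $K$-subadditive for all $K\in\mathcal K$ and has an estimator that is robust at some law;*
2. *there is $\alpha\in(0,1)$ such that $K(\alpha,\alpha)=\alpha$ for all $K\in\mathcal K$.*

*If 2 fails, let $\widehat\rho$ be any risk estimator that is robust at some law, and let $\Psi:[0,\infty)\to[0,\infty)$ be nondecreasing. Then there are finitely many pairs $(X_j,Y_j)$ of nonnegative two-point losses, each a $K$-pair for some $K\in\mathcal K$, such that*
$$\max_j\ \mathbb P\Big(\widehat\rho_n\big(\tfrac12(\mathbf x_j+\mathbf y_j)\big)>\Psi\big(\max\{\widehat\rho_n(\mathbf x_j),\widehat\rho_n(\mathbf y_j)\}\big)\Big)\longrightarrow1,\tag{10}$$
*where $(\mathbf x_j,\mathbf y_j)$ is an i.i.d. sample of size $n$ from $(X_j,Y_j)$.*

*Proof.* If 2 holds, Corollary 1 shows that $\mathrm{WVaR}_{\alpha,\beta}$ satisfies 1 for any $\beta\in(\alpha,1)$. This direction is close to the result of [20] for VaR.

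Suppose 2 fails, and take $\eta,A,n_1$ from Lemma 2. The function $\sup_{K\in\mathcal K}\gamma_K$ is continuous and positive on $(0,1)$. Choose $\sigma\in(0,\eta/2]$ so that it exceeds $2\sigma$ on $[\eta/2,1-\eta/2]$. Put $p_j=\eta/2+j\sigma$, and let $N$ be the first index with $p_{N+1}\ge1-\eta$. Then $p_1\le\eta$ and $p_{N+1}\le1-\eta/2$.

For $0\le j<N$, choose $K_j\in\mathcal K$ with $\gamma_{K_j}(p_j)>2\sigma$. Define $A_0=A$ and $A_{j+1}=\Psi(A_j)$. Choose $M$ with $2^{-N}M-A>A_N$, and set $M_j=2^{-j}M$. Our pairs are
$$X_j=M_j1_{U<p_j},\qquad Y_j=M_j1_{V<p_j},\qquad(U,V)\sim K_j.$$

For $n\ge n_1$, (7) gives $H_n(M_0,p_1)\le A_0$ and $H_n(M_N,p_{N+1})>A_N$. Hence some $j=j(n)<N$ satisfies
$$H_n(M_j,p_{j+1})\le A_j,\qquad H_n(M_{j+1},p_{j+2})>\Psi(A_j).\tag{11}$$

Now $(X_j+Y_j)/2\ge M_{j+1}$ on an event of probability greater than $p_{j+2}$. By the law of large numbers, the following holds for each $j$ with probability tending to one. The samples $\mathbf x_j$ and $\mathbf y_j$ each have at most $np_{j+1}$ nonzero entries, and their average has at least $np_{j+2}$ entries that are at least $M_{j+1}$. For $j=j(n)$, this and (11) imply the event in (10).

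Finally, suppose that $\widehat\rho$ is an estimator of $\rho$, and take $\Psi(t)=2t+1$. Some $j$ satisfies (11) for infinitely many $n$. By (8), $\rho(X_j)=\rho(Y_j)\le A_j$, whereas
$$\rho(X_j+Y_j)\ge\rho\big(\tfrac12(X_j+Y_j)\big)\ge2A_j+1.$$
So $\rho$ is not $K_j$-subadditive, and 1 fails. □

Taking $\mathcal K$ to be the independence copula alone already recovers [4, Corollary 2]. Any Gaussian or Student copula with correlation in $(-1,1)$ does the same. Since $\Psi$ is arbitrary, the conflict also survives weakening subadditivity by any multiplicative or additive constant.

### 3.3 A lower bound for all robust risk measures

**Proposition 1.** *Let $\rho$ have an estimator that is robust at some law. There is $c>0$, depending only on $\rho$, with the following property. If $K$ and $r\in[0,1)$ satisfy $\mathrm{Cov}(f(U),f(V))\le r\,\mathrm{Var}f(U)$ for all $f\in\mathcal Q$, then $\mathrm{def}_K(\rho)\ge c(1-r)$.*

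*Proof.* Take $\kappa$ and $A$ from (9), and write $d=\mathrm{def}_K(\rho)$. Let $f_k=T^k1_{(0,\kappa)}$ and $X_k=f_k(U)$. Then
$$\rho(2^{k+1}MX_{k+1})\le2\rho(2^kMX_k)+2^kMd.$$
By induction, $\rho(2^kMX_k)\le2^k(A+kMd/2)$.

On the other hand, $\mathbb EX_k=\kappa$ and $\mathrm{Var}X_k\le\kappa\big(\frac{1+r}2\big)^k$. Take $k=\lceil2\log(4/\kappa^2)/(1-r)\rceil$. The variance is then at most $\kappa^3/4$, and Chebyshev's inequality gives $\mathbb P(X_k\ge\kappa/2)\ge1-\kappa$. By (9), $\rho(2^kMX_k)\ge2^kM\kappa/2-A$.

Comparing the two bounds as $M\to\infty$ gives $d\ge\kappa/k$. We may take $c=\kappa/(3\log(4/\kappa^2))$. □

## 4 The least defect

Throughout this section, fix $K$ and $0<\alpha<\beta<1$, and write $\gamma=\gamma_K(\beta)$.

### 4.1 An extremal pair

A pair whose VaR is superadditive on all of $(\alpha,\beta)$ bounds the defect of the whole class at once.

**Lemma 3.** *Suppose $f\in\mathcal Q$ and $\mathrm{VaR}_u(f(U)+f(V))\ge2f(u)+\lambda$ for $\alpha<u<\beta$. Then $\Delta_K(\alpha,\beta)\ge\lambda$.*

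*Proof.* Let $\rho\in\mathcal R(\alpha,\beta)$. Replacing a VaR curve by its value at $\alpha$ on $(0,\alpha)$, and by its left limit at $\beta$ on $[\beta,1)$, does not change $\rho$. So an inequality between two VaR curves on $(\alpha,\beta)$ passes to $\rho$.

With $X=f(U)$ and $Y=f(V)$, this gives $\rho(\ell X+\ell Y)\ge\rho(2\ell X)+\ell\lambda$ for all $\ell>0$. Putting $a(\ell)=\rho(\ell X)/\ell\in[0,1]$, we obtain
$$\mathrm{def}_K(\rho)\ge\lambda+2a(2\ell)-2a(\ell).$$
Averaging over $\ell=1,2,\dots,2^{N-1}$ gives $\mathrm{def}_K(\rho)\ge\lambda-2/N$. Let $N\to\infty$. □

For $\alpha\le v<1$, let $\mathcal F_v$ be the set of $f\in\mathcal Q$ that equal 1 on $(0,\alpha)$ and 0 on $[v,1)$. We now solve an additive eigenvalue problem for $T$, in the spirit of nonlinear Perron–Frobenius theory [10].

**Proposition 2.** *There are $f_*\in\mathcal F_\beta$ and $\Lambda\ge0$ such that $X_*=f_*(U)$ and $Y_*=f_*(V)$ satisfy*
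$$\mathrm{VaR}_u(X_*+Y_*)\ \begin{cases}=2f_*(u)+\Lambda,&\alpha\le u<\beta,\\ \le\Lambda,&\beta\le u<\beta+\gamma,\\ =0,&\beta+\gamma\le u<1.\end{cases}\tag{12}$$

*Proof.* By Helly's theorem, $\mathcal F_\beta$ is a compact convex subset of $L^1(0,1)$. The map $T$ is 1-Lipschitz in $L^1$, because the $L^1$ distance between two quantile functions is at most that of any coupling of the two laws.

For $f\in\mathcal F_\beta$, let $\Theta(f)$ be the set of elements of $\mathcal F_\beta$ that equal $Tf-\lambda$ on $[\alpha,\beta)$ for some $\lambda\in[Tf(\beta),Tf(\beta-)]$. Every such $\lambda$ defines an element of $\mathcal F_\beta$, so $\Theta(f)$ is nonempty and convex.

The graph of $\Theta$ is closed. Indeed, let $f_n\to f$, let $\lambda_n\in[Tf_n(\beta),Tf_n(\beta-)]$, and pass to a subsequence with $\lambda_n\to\lambda$. By monotonicity, $Tf_n\to Tf$ at the continuity points of $Tf$. For two such points $u<\beta<u'$ we get $Tf(u')\le\lambda\le Tf(u)$. Hence $\lambda\in[Tf(\beta),Tf(\beta-)]$.

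A correspondence from a compact convex subset of a Banach space into itself, with closed graph and nonempty convex values, has a fixed point [7]. We obtain $f_*$ and $\lambda\ge Tf_*(\beta)$ such that $Tf_*=f_*+\lambda$ almost everywhere on $[\alpha,\beta)$. By right-continuity this holds everywhere on that interval. Put $\Lambda=2\lambda$. The last line of (12) follows from $\mathbb P(X_*+Y_*>0)\le\mathbb P(\min(U,V)<\beta)=\beta+\gamma$. □

In particular, *every* positively homogeneous $\rho\in\mathcal R(\alpha,\beta)$ satisfies
$$\rho(X_*+Y_*)=\rho(X_*)+\rho(Y_*)+\Lambda.$$

### 4.2 The capacity of a copula

Introduce the continuous symmetric kernel
$$\Gamma(p,s)=\mathbb E\big[(1_{U<p}-1_{V<p})(1_{U<s}-1_{V<s})\big]=2\min(p,s)-K(p,s)-K(s,p).$$
It is the probability that the random interval $(\min(U,V),\max(U,V)]$ contains both $p$ and $s$.

**Definition 4** (Capacity)**.** For $\alpha\le v<1$,
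$$\mathrm{Cap}_K(\alpha,v)=\min_{f\in\mathcal F_v}\mathbb E\big[(f(U)-f(V))^2\big]=\min_\mu\iint\Gamma(p,s)\,\mu(dp)\,\mu(ds),$$
where $\mu$ runs over the probability measures on $[\alpha,v]$.

The two expressions agree by (1), and the minimum exists by compactness. Since $\Gamma\ge0$ and $\Gamma(s,s)=2\gamma_K(s)$, the capacity vanishes exactly when $\gamma_K$ has a zero in $[\alpha,v]$.

### 4.3 Two-sided bounds

**Theorem 2.** *Let $K$ be any copula, let $0<\alpha<\beta<1$, and let $(f_*,\Lambda)$ be as in Proposition 2.*

1. *Every $\rho\in\mathcal R(\alpha,\beta)$ satisfies $\mathrm{def}_K(\rho)\ge\Lambda\ge\mathrm{Cap}_K(\alpha,\beta)/(8\beta)$.*
2. *If $K(\beta,\beta)<\beta$, some $\rho^\mu$ satisfies $\mathrm{def}_K(\rho^\mu)\le15\Lambda$. Hence*
$$\Lambda\le\Delta_K(\alpha,\beta)\le15\Lambda.$$
3. *If $\alpha\le v<\beta$ and $\mu$ attains $\mathrm{Cap}_K(\alpha,v)$, then $\mathrm{def}_K(\rho^\mu)\le2\,\mathrm{Cap}_K(\alpha,v)/(\beta-v)$. Hence, when $\beta\ge2\alpha$,*
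$$\frac{\mathrm{Cap}_K(\alpha,\beta)}{8\beta}\le\Delta_K(\alpha,\beta)\le\frac{4\,\mathrm{Cap}_K(\alpha,\beta/2)}{\beta}.$$

*The risk measures in 2 and 3 have consistent historical estimators that are $\mathcal D$-robust at every law.*

*Proof.* The last assertion was noted in Section 3.1.

**Part 1.** The first inequality is Lemma 3. For the second, let $\psi(x)=2x-x^2$, which is increasing and 2-Lipschitz on $[0,1]$. Since $X_*$ and $Y_*$ have the same law,
$$\tfrac14\mathbb E(X_*-Y_*)^2=\mathbb E\,\psi\Big(\frac{X_*+Y_*}2\Big)-\mathbb E\,\psi(X_*)=\int_0^1\big(\psi(Tf_*)-\psi(f_*)\big)\,du.$$
On $(0,\alpha)$ the integrand is nonpositive, because $f_*=1$ there. By (12), it is at most $\Lambda$ on $[\alpha,\beta+\gamma)$ and zero afterwards. Thus
$$\mathrm{Cap}_K(\alpha,\beta)\le4\Lambda(\beta+\gamma-\alpha)\le8\beta\Lambda.$$

**Part 2.** Here $\gamma>0$. Put $v=\beta-\gamma/2$.

Suppose first that $f_*(v)>1/6$. By right-continuity, $f_*(v')>1/6$ for some $v'\in(v,\beta)$. Then $X_*+Y_*>1/6$ on the event $\{\min(U,V)<v'\}$, whose probability is
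$$2v'-K(v',v')>2v-K(\beta,\beta)=\beta.$$
So $\Lambda\ge\mathrm{VaR}_\beta(X_*+Y_*)>1/6$. Any $\rho^\mu$ will do, since defects are at most 1.

Suppose now that $f_*(v)\le1/6$, which implies $v\ge\alpha$. We proceed in three steps.

*Step 1: the extremal pair.* The functions $f_*$ and $Tf_*$ have the same integral. For $s\in[\alpha,v]$, (12) therefore gives
$$D_{f_*,f_*}(s)=2\int_s^1(Tf_*-f_*)\,du\le\Lambda(\beta-s+\gamma)\le3\Lambda(\beta-s).\tag{13}$$

*Step 2: comparison with an arbitrary pair.* We claim that, for any $f,g\in\mathcal Q$, some $s\in[\alpha,v]$ satisfies
$$D_{f,g}(s)\le5D_{f_*,f_*}(s).\tag{14}$$

Let $\pi$ be the image of $\nu_f+\nu_g$ under $f_*$. It has mass at most 2. Call a point *bad* if it lies in a closed interval $E$, possibly a singleton, with $\pi(E)>5|E|$. We use the Hardy–Littlewood covering argument. Enlarge each such $E$ to an open interval that satisfies the same strict inequality. Any compact subset of their union is covered by finitely many of them, with no point in more than two. So the bad points have outer measure at most $2\cdot2/5=4/5$. Since $4/5<5/6$, some $y\in(1/6,1)$ is not bad.

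Let $s=\inf\{u:f_*(u)\le y\}$. Then $s\in[\alpha,v]$, and $f_*>y$ on $(0,s)$, while $f_*\le y$ on $[s,1)$. Consequently,
$$\begin{aligned}u<s:&\qquad f(u)-f(s-)=\nu_f((u,s))\le\pi([y,f_*(u)])\le5(f_*(u)-y),\\ u\ge s:&\qquad f(s-)-f(u)=\nu_f([s,u])\le\pi([f_*(u),y])\le5(y-f_*(u)).\end{aligned}$$
Thus $|f-f(s-)|\le5|f_*-y|$ everywhere, and likewise $|g-g(s-)|\le5|f_*-y|$. Also $y\in[f_*(s),f_*(s-)]$. Applying (4) to both pairs proves (14).

*Step 3: one weight for all pairs.* For a probability measure $\mu$ on $[\alpha,v]$, set
$$L(\mu;f,g)=\int\big(D_{f,g}(s)-15\Lambda(\beta-s)\big)\,\mu(ds).$$
By (13) and (14), $\min_\mu L\le0$ for every $(f,g)$. The function $L$ is affine and weakly continuous in $\mu$, which ranges over a compact convex set. By Lemma 1, it is concave in $(f,g)$ on the convex set $\mathcal Q^2$. Under these conditions, Fan's minimax theorem [8] gives
$$\min_\mu\sup_{f,g}L=\sup_{f,g}\min_\mu L\le0.$$
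For a minimizing $\mu$, we have $\int D_{f,g}\,d\mu\le15\Lambda Z_\mu$ for all $f,g$. Now apply (5).

**Part 3.** We use the equilibrium measure argument of classical potential theory. Write $C=\mathrm{Cap}_K(\alpha,v)$ and $P(p)=\int\Gamma(p,s)\,\mu(ds)$. Perturbing $\mu$ towards $\delta_p$ shows that $P\ge C$ on $[\alpha,v]$. Since $P$ is continuous and $\int P\,d\mu=C$, it equals $C$ on the support of $\mu$.

For $p$ outside the support, let $p_-$ and $p_+$ be the nearest support points on either side. An interval that contains $p$ and a support point $s$ must contain $p_-$ or $p_+$. Hence $\Gamma(p,s)\le\Gamma(p_-,s)+\Gamma(p_+,s)$, where a term is omitted if the point does not exist. It follows that $P\le2C$ on $(0,1)$.

By (1) and the first inequality of (6),
$$2D_{f,g}(s)\le\int\big(\min(p,s)-K(p,s)\big)\,\nu_f(dp)+\int\big(\min(p,s)-K(s,p)\big)\,\nu_g(dp).$$
Both integrands are nonnegative and their sum is $\Gamma(p,s)$, so each is at most $\Gamma(p,s)$. Therefore
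$$\int D_{f,g}\,d\mu\le\tfrac12\int P\,d(\nu_f+\nu_g)\le2C.$$
As $Z_\mu\ge\beta-v$, the bound follows from (5). Taking $v=\beta/2$ and using Part 1 gives the two-sided estimate. □

## 5 Examples

### 5.1 Two cases in which the uniform weight performs well

**Example 5.1** (Unknown dependence)**.** Let $\beta=k\alpha<1$, with $k\ge2$ an integer. Then
$$\min_{\rho\in\mathcal R(\alpha,\beta)}\ \sup_K\ \mathrm{def}_K(\rho)=\frac1{k-1},$$
and $\mathrm{WVaR}_{\alpha,\beta}$ attains the minimum.

The upper bound is Corollary 1. For the lower bound, take $V=1-U$ and put $h(p)=\rho(1_{U<p})$. Then $h(\alpha)=0$ and $h(\beta)=1$. For $1\le j<k$ the events $\{U<j\alpha\}$ and $\{V<\alpha\}$ are disjoint, so $h((j+1)\alpha)\le h(j\alpha)+\mathrm{def}_K(\rho)$. Summing over $j$ gives the claim.

**Example 5.2** (Occasional independence)**.** Let $K(u,v)=(1-t)\min(u,v)+tuv$ with $0<t\le1$, and let $2\alpha\le\beta\le1/2$. On $[\alpha,\beta]^2$,
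$$\Gamma(p,s)=2t\min(p,s)\,(1-\max(p,s))\ge t\alpha.$$
Theorem 2 and Corollary 1 give
$$\frac{t\alpha}{8\beta}\le\Delta_K(\alpha,\beta)\le\mathrm{def}_K(\mathrm{WVaR}_{\alpha,\beta})\le\frac{2t\alpha}\beta.$$

### 5.2 The Gaussian copula

Let $\Phi$ be the standard normal distribution function, let $z_u=\Phi^{-1}(u)$, and let $K_r$ be the Gaussian copula with correlation $r$. Define
$$J(\alpha,\beta)=\int_{z_\alpha}^{z_\beta}\frac{\beta-\Phi(z)}{\Phi'(z)}\,dz,\qquad\rho^{\mathrm G}(X)=\frac1{J(\alpha,\beta)}\int_\alpha^\beta\mathrm{VaR}_u(X)\Big(\int_{z_\alpha}^{z_u}\frac{dz}{\Phi'(z)}\Big)du.$$
This is $\rho^\mu$ for $\mu(ds)=\Phi'(z_s)^{-2}\,ds$ on $[\alpha,\beta]$, and $Z_\mu=J(\alpha,\beta)$. It does not depend on $r$.

**Theorem 3.** *Fix $0<\alpha<\beta<1$. For every $r\in(-1,1)$,*
$$\mathrm{def}_{K_r}(\rho^{\mathrm G})\le\frac1{J(\alpha,\beta)}\log\frac2{1+r}.$$
*As $r\to1$,*
$$\Delta_{K_r}(\alpha,\beta)\sim\mathrm{def}_{K_r}(\rho^{\mathrm G})\sim\frac{1-r}{2J(\alpha,\beta)},\qquad\mathrm{def}_{K_r}(\mathrm{WVaR}_{\alpha,\beta})\sim\frac{\Phi'(z_\alpha)}{\beta-\alpha}\sqrt{\frac{1-r}\pi}.$$

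*Proof.* Put $a=\sqrt{(1+r)/2}$ and $b=\sqrt{(1-r)/2}$. We may write $U=\Phi(aW+bW')$ and $V=\Phi(aW-bW')$, with $W,W'$ independent standard normal variables. We use Plackett's identity [18]:
$$\min(p,s)-K_\tau(p,s)=\int_\tau^1n_t(z_p,z_s)\,dt,\qquad n_t(x,z)=\frac{\Phi'(z)}{\sqrt{1-t^2}}\,\Phi'\Big(\frac{x-tz}{\sqrt{1-t^2}}\Big).\tag{15}$$

**Upper bound.** Take $\xi=1_{\Phi(W)<s}$ in (3). Both $(U,\Phi(W))$ and $(V,\Phi(W))$ have copula $K_a$, so (1) gives
$$D_{f,g}(s)\le\int\big(\min(p,s)-K_a(p,s)\big)\,(\nu_f+\nu_g)(dp).$$
For $t\in(0,1)$,
$$\int n_t(x,z_s)\,\mu(ds)\le\int_{\mathbb R}\frac{n_t(x,z)}{\Phi'(z)}\,dz=\frac1t.$$
By (15), $\int D_{f,g}\,d\mu\le2\log(1/a)=\log(2/(1+r))$. The first claim follows from (5).

**Lower bound.** Fix $0<\alpha'<\alpha<\beta<\beta'<1$, and put $J'=J(\alpha',\beta')$. On $[z_{\alpha'},z_{\beta'}]$ define
$$q(z)=\frac1{J'}\int_z^{z_{\beta'}}\frac{\beta'-\Phi(x)}{\Phi'(x)}\,dx.$$
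Extend $q$ by 1 to the left and by 0 to the right. On a neighbourhood of $[z_\alpha,z_\beta]$ it is smooth, with
$$q'<0,\qquad q''-zq'=1/J'.\tag{16}$$
Let $f(u)=q(z_u)$. Then $f\in\mathcal Q$, and the sum
$$S=f(U)+f(V)=q(aW+bW')+q(aW-bW')$$
is nonincreasing in $W$.

Fix $\varepsilon>0$ and set
$$\theta(z,e)=\frac{q''(z)(1-e^2)-\varepsilon}{2q'(z)}.$$
The following estimates, as $b\to0$, are uniform over $z\in[z_\alpha,z_\beta]$ and $|e|\le b^{-1/8}$. We have $\theta=O(b^{-1/4})$. For $w=z+b^2\theta$,
$$aw\pm be=z\pm be+b^2(\theta-z/2)+O(b^{15/4}).$$
These increments from $z$ are $O(b^{7/8})$. Taylor's formula and (16) give
$$\begin{aligned}q(aw+be)+q(aw-be)&=2q(z)+b^2\big[(2\theta-z)q'(z)+e^2q''(z)\big]+O(b^{21/8})\\&=2q(z)+b^2(1/J'-\varepsilon)+O(b^{21/8}).\end{aligned}$$

For small $b$, it follows that $S>2q(z)+b^2(1/J'-2\varepsilon)$ on the event
$$\{|W'|\le b^{-1/8},\ W\le z+b^2\theta(z,W')\}.$$
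Since $\mathbb E\theta(z,W')=\varepsilon/(2|q'(z)|)$ and $\Phi''$ is bounded, this event has probability at least
$$\mathbb E\,\Phi\big(z+b^2\theta(z,W')\big)-\mathbb P(|W'|>b^{-1/8})=\Phi(z)+\frac{b^2\varepsilon\,\Phi'(z)}{2|q'(z)|}+O(b^4).$$
For small $b$, this exceeds $\Phi(z)$ for every $z\in[z_\alpha,z_\beta]$. Hence
$$\mathrm{VaR}_u(S)>2f(u)+b^2(1/J'-2\varepsilon)\qquad(\alpha\le u\le\beta).$$
By Lemma 3,
$$\liminf_{r\to1}\frac{\Delta_{K_r}(\alpha,\beta)}{1-r}\ge\frac1{2J'}-\varepsilon.$$
Letting $\varepsilon\to0$ and $(\alpha',\beta')\to(\alpha,\beta)$, we match the upper bound.

**Uniform weight.** As $t\to1$, $n_t(z,z)\sim\Phi'(z)/(2\sqrt{\pi(1-t)})$. So (15) gives $\gamma_{K_r}(\alpha)\sim\Phi'(z_\alpha)\sqrt{(1-r)/\pi}$, and Corollary 1 completes the proof. □

The order $1-r$ cannot be improved by leaving the classes $\mathcal R(\alpha,\beta)$. For $r\in[0,1)$, the copula $K_r$ has maximal correlation $r$ [11]. Proposition 1 then gives $\mathrm{def}_{K_r}(\rho)\ge c(1-r)$ for every $\rho$ that has a robust estimator, with $c>0$ depending on $\rho$.

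| Risk measure | Defect under $K_r$ as $r\to1$ |
|---|---|
| $\mathrm{VaR}_\alpha$ | exactly $1$ |
| $\mathrm{WVaR}_{\alpha,\beta}$ | order $\sqrt{1-r}$ |
| $\rho^{\mathrm G}$ | order $1-r$, with the best constant in $\mathcal R(\alpha,\beta)$ |

Table 1: Defects of three risk measures under the Gaussian copula.

## 6 Discussion

### 6.1 Summary of main results

The conflict found in [4] does not need subadditivity for all portfolios. One copula without a common tail event is enough, and Theorem 1 identifies exactly which families of copulas escape it.

Within $\mathcal R(\alpha,\beta)$ the conflict has a definite size. When $K(\beta,\beta)<\beta$, a single pair of losses determines that size within a factor 15, and an average of VaRs comes within the same factor of every nonlinear competitor. The weight of this average is nondecreasing on $(\alpha,\beta)$, whereas coherence calls for nonincreasing weights. Once the most extreme losses are ignored, a jump of the weight at $\alpha$ can be costly. Under strong Gaussian dependence, replacing it by a gradual rise lowers the defect from order $\sqrt{1-r}$ to order $1-r$.

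### 6.2 Scope of the results

The defect is a worst case over the marginals of two losses, so particular portfolios may show much smaller violations. We do not claim that the constant 15 is optimal, and the two capacity bounds use the different endpoints $\beta$ and $\beta/2$. For robust risk measures outside the classes $\mathcal R(\alpha,\beta)$, we have proved only Theorem 1 and the bound of Proposition 1. Estimators that are not monotone, such as the Gaussian parametric estimator, are not covered.
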